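# Gradient Descent Can Solve the Knapsack Problem of Knowledge Acquisition

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model trained on a data mixture may learn almost nothing from a knowledge-dense dataset until the model size or the mixing ratio crosses a threshold. Gu et al. (2025) explained this by *assuming* that a trained model is an optimal bounded-capacity learner, which spends a fixed information budget like a knapsack solver. In this paper, we *prove* that a non-convex network trained by plain gradient descent behaves in this way. The network is a softmax memory with $N$ parameters and a leaky squared-ReLU activation. It is trained on random facts with cross-entropy, without regularization or quantization. For a large vocabulary and a small leak, we show that: (1) no choice of weights beats the optimal learner with a budget of $N/2$ nats; (2) gradient flow and single-sample SGD attain that learner's loss for every suitably bounded frequency distribution. For a knowledge dataset mixed with power-law web data, we obtain an explicit learning curve in model size, mixing ratio and training time. It exhibits both phase transitions, and below the threshold no amount of further training helps. We also characterize which activations behave this way: on power-law data, training reaches the knapsack optimum exactly when the normalized activation lies below the parabola $m^2$ on $[0,1]$.

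## 1 Introduction

Language models store an amount of factual knowledge roughly proportional to their parameter count (Allen-Zhu and Li, 2024). When the corpus contains more than this, training must decide what to keep. Gu et al. (2025) found that the decision is abrupt. Biographies mixed into web text are hardly memorized below a critical model size or mixing ratio, and mostly memorized above it. As the mixing ratio $r$ decreases, the training time needed first grows like $1/r$ and then explodes.

Their explanation replaces the trained network by the best predictor that holds a bounded amount of information about the data. This predictor solves a fractional knapsack problem, and the thresholds follow. Later data mixing laws start from similar allocation principles (Li et al., 2026; Dai and Zheng, 2026).

However, a network has no explicit information budget. Its weights are real numbers, every weight is shared by many facts, and gradient descent sees only local information about a non-convex loss. It could just as well learn a little about every fact. This leads to our question: *Does gradient descent on an actual network allocate capacity like the optimal bounded-capacity learner?*

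We show that it does for a nonlinear softmax memory, and we identify the property of the activation that is responsible.

**Result 1: Capacity (Theorem 3.1).** For any weights, any monotone activation and any frequencies, a network with $N$ parameters cannot beat the optimal learner with $N/2$ nats.

**Result 2: Training Solves the Knapsack Problem (Theorem 3.3).** With a leaky squared ReLU, gradient flow and SGD started at zero attain this bound. Their loss therefore approaches the global infimum of the non-convex objective.

**Result 3: Phase Transitions and Training Time (Theorem 4.1).** The trained network has both phase transitions, at explicit thresholds. The time needed to reach a target loss on the knowledge dataset is proportional to $1/r$ down to a critical ratio. Below that ratio the target is out of reach.

**Result 4: The Role of the Activation (Theorem 5.1).** On power-law data, a normalized convex activation $\sigma$ with a small leak reaches the optimum if and only if $\sigma(m)\le m^2$ on $[0,1]$.

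**Theoretical Analysis.** We show that training follows a deterministic flow with one coordinate per fact (Theorem 3.2). In this flow, the softmax normalizer enforces the budget. The closest earlier results give sharp capacities for *linear* memories whose weights are constructed by hand (Barnfield et al., 2026; Giorlandino et al., 2026; Lee et al., 2026). They do not say what training selects. Appendix B gives details.

**Takeaways.**

1. Knapsack allocation can arise from cross-entropy training alone.
2. Parameter count sets the size of the knapsack, and the activation determines whether it is packed well.
3. A training time that seems to grow superexponentially in $1/r$ may instead be infinite below a positive $r$.

## 2 Setup

**Data.** There are $n$ facts and $V$ possible answers. Fact $i$ has a key $x_i$, uniform on the unit sphere of $\mathbb R^d$, and an answer $y_i$, uniform in $[V]$. All keys and answers are independent. The frequencies $p_i>0$ are deterministic and sum to one.

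**Network.** The weight matrix $W$ has rows $w_1,\dots,w_V\in\mathbb R^d$, so the model size is $N=Vd$. With activation $\phi$, the network predicts
$$q_W(c\mid x)\ \propto\ \exp\big(\log V\cdot\phi(\langle w_c,x\rangle)\big).$$
We call $\phi$ *admissible* if it is convex and nondecreasing, $\phi(0)=0$, and $\phi'$ is Lipschitz. Our main example is the leaky squared ReLU
$$\phi_\epsilon(m)=m_+^2+2\epsilon m. \tag{1}$$
We measure cross-entropy in base $V$, so random guessing has loss $1$:
$$\ell_i(W)=-\log_V q_W(y_i\mid x_i),\qquad \mathcal L(W)=\sum_i p_i\ell_i(W).$$
Each fact carries $\log V$ nats. Half a nat per parameter therefore pays for
$$K:=\frac{N}{2\log V}\quad\text{facts.}$$

**Training.** Both algorithms start at $W=0$. *Gradient flow* is $\dot W(s)=-K\nabla\mathcal L(W(s))$. *SGD* draws $I_t\sim p$ independently and sets $W_{t+1}=W_t-\eta\nabla\ell_{I_t}(W_t)$. For SGD we write $W(s)=W_{\lfloor sK/\eta\rfloor}$.

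**Asymptotics.** We fix a constant $A\ge1$ and let $V\to\infty$ with
$$(\log V)^8\le d\le V^A,\qquad n\le V^A,\qquad \eta\to0\text{ at any rate}.$$
The activation is fixed in this limit. "W.h.p." means with probability tending to one. A statement holds *for most* $s$ in an interval if, w.h.p., it fails only on a set of times of measure $o(1)$. The results on training use one further condition.

**Assumption 2.1.** Every frequency satisfies $p_i\le A/K$.

Ties and very long tails of rare facts are allowed.

## 3 Theoretical Analysis

### 3.1 High-Level Intuition

Suppose fact $i$ is written with strength $b_i$, so that $w_c=\sum_{i:y_i=c}b_ix_i$. Put $\rho^2=\sum_i b_i^2/K$. On key $x_i$, the correct answer scores about $b_i$. The wrong answers score at random, and about $V^{1-z^2}$ of them reach $\rho z$. Their total softmax weight is about $V^{\Psi(\rho)}$, where
$$\Psi(\rho):=\max_{0\le z\le1}\big\{1-z^2+\phi(\rho z)\big\}. \tag{2}$$

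For the squared ReLU, $\Psi(\rho)=\max(1,\rho^2)$. As long as $\rho\le1$, interference costs nothing and fact $i$ has loss $(1-b_i^2)_+$. Beyond that point, interference raises the loss. Thus $b_i^2$ is both the knowledge gained about fact $i$ and its share of the budget $\sum_i b_i^2\le K$.

While the budget lasts, $b_i$ grows exponentially at a rate proportional to $p_i$. With a small leak, a fact uses almost no budget until just before it is learned. Training therefore fills the knapsack in order of frequency.

### 3.2 Problem Formulation

The optimal bounded-capacity learner of Gu et al. (2025, Definition 4.1) minimizes expected loss subject to a bound on the mutual information between its predictor $h$ and the answers. With a budget of $N/2$ nats, its loss on our data is
$$F(K)=\min\Big\{\sum_i p_i(1-g_i):\ 0\le g_i\le1,\ \sum_i g_i\le K\Big\}. \tag{3}$$
To see this, let $g_i=I(h;y_i)$ in base $V$. The loss on fact $i$ is at least $1-g_i$, and independence gives $\sum_i g_i\le I(h;y_1,\dots,y_n)\le K$. Storing $y_i$ with probability $g_i$ attains the bound. For integer $K$, the value $F(K)$ is the total frequency outside the $K$ most frequent facts.

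### 3.3 No Weights Beat Half a Nat per Parameter

Let $\operatorname{rank}_i(W)$ be the number of answers $c$ with $\langle w_c,x_i\rangle\ge\langle w_{y_i},x_i\rangle$.

**Theorem 3.1 (Capacity).** For arbitrary frequencies, w.h.p. every $W\in\mathbb R^{V\times d}$ and every nondecreasing $\phi$ satisfy
$$\mathcal L(W)\ \ge\ \sum_i p_i\log_V\operatorname{rank}_i(W)\ \ge\ F(K)-o(1).$$

The weights may have any norm and any precision.

### 3.4 Training Follows a Reduced Flow

For $b\in\mathbb R^n$ and $\rho=\|b\|_2/\sqrt K$, define
$$e_i(b)=\big(\Psi(\rho)-\phi(b_i)\big)_+,\qquad \mathcal E(b)=\sum_i p_ie_i(b). \tag{4}$$
Since $e_i=\max\{\Psi(\rho),\phi(b_i)\}-\phi(b_i)$, the function $\mathcal E$ is a convex function minus a function with Lipschitz gradient. Hence the *reduced flow*
$$\dot b\in-K\,\partial\mathcal E(b),\qquad b(0)=0,$$
has a unique locally Lipschitz solution, along which $\mathcal E$ is nonincreasing (Brézis, 1973). It does not depend on the keys or answers.

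**Theorem 3.2 (Reduced Flow).** Let $\phi$ be admissible and let Assumption 2.1 hold. For both gradient flow and SGD, every fixed horizon $H$ and every deterministic $\mathcal S\subseteq[n]$,
$$\int_0^H\Big|\sum_{i\in\mathcal S}p_i\big(\ell_i(W(s))-e_i(b(s))\big)\Big|\,ds\ \to\ 0\quad\text{in probability}.$$

### 3.5 Gradient Descent Reaches the Knapsack Optimum

**Theorem 3.3 (Main Theorem).** For every $A$ and $\delta\in(0,1)$ there is $\epsilon_0>0$ with the following property. Fix $\epsilon\in(0,\epsilon_0)$, let $\phi=\phi_\epsilon$, and put $s_0=1+4A\delta^{-1}\log(1+1/\epsilon)$. Under Assumption 2.1,
$$|\mathcal L(W(s))-F(K)|\le\delta$$

1. for gradient flow, w.h.p. simultaneously for **all** $s\ge s_0$;
2. for SGD, for most $s\in[s_0,H]$, for every fixed $H$.

Neither the activation nor the update rule uses the frequencies or the location of the threshold.

## 4 Phase Transitions and the Power-Law Threshold

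We now mix a knowledge-dense dataset with web data. The knowledge dataset has $S$ facts, each of frequency $r/S$. The web facts have total frequency $1-r$, and the $j$-th has frequency proportional to $(K_0+j)^{-(1+\alpha)}$.

We fix $\alpha>0$, $r\in(0,1)$ and the ratios $K/K_0$ and $S/K_0$. The number of web facts divided by $K_0$ tends to infinity. Assumption 2.1 then holds for some $A$. On web data alone, the optimal loss is $(1+K/K_0)^{-\alpha}+o(1)$, a power law in model size once $K\gg K_0$.

Define
$$K_r=K_0\left[\Big(\frac{\alpha(1-r)S}{rK_0}\Big)^{\frac1{1+\alpha}}-1\right]_+,\qquad \theta^*=\min\Big\{1,\frac{(K-K_r)_+}{S}\Big\}. \tag{5}$$
Here $K_r$ is, to leading order, the number of web facts that are more frequent than a knowledge fact. Let $\mathcal L_1$ be the average loss on the knowledge dataset.

**Theorem 4.1 (Learning Curve).** For every $\delta>0$ and every sufficiently small fixed $\epsilon>0$, the following hold with $\phi=\phi_\epsilon$.

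1. For gradient flow and SGD, every fixed $H$ and most $s\le H$,
$$\Big|\mathcal L_1(W(s))-\Big(1-\min\big\{\theta^*,\ \epsilon^2(e^{2sKr/S}-1)^2\big\}\Big)\Big|\le\delta. \tag{6}$$
2. For gradient flow there is a constant $s_0$ such that, w.h.p. for all $s\ge s_0$, we have $|\mathcal L_1(W(s))-(1-\theta^*)|\le\delta$, and at most a fraction $\theta^*+\delta$ of the knowledge facts have rank one.

The following consequences hold up to the tolerance $\delta$.

**Phase Transition in Model Size.** Nothing is learned from the knowledge dataset if $N\le2K_r\log V$. All of it is learned if $N\ge2(K_r+S)\log V$. This is the conclusion of Theorem 4.3 of Gu et al. (2025), now for a trained network and in terms of its parameter count.

**Phase Transition in Mixing Ratio.** Learning begins exactly when
$$\frac{r}{(1-r)S}>\frac{\alpha}{K_0}\Big(1+\frac{N}{2K_0\log V}\Big)^{-(1+\alpha)}.$$
For $K\gg K_0$, the threshold frequency scales as $N^{-(1+\alpha)}$.

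**Training Time.** If $\theta<\theta^*$, SGD reaches $\mathcal L_1=1-\theta$ after about
$$\frac{S}{2\eta r}\log\big(1+\sqrt\theta/\epsilon\big)$$
steps, which is linear in $1/r$. Once $r$ is small enough that $\theta^*<\theta$, the learning curve levels off short of the target. For gradient flow it stays there forever.

**Subsampling.** The amount learned, measured in facts, is $\min\{S,(K-K_r)_+\}$, and $K_r$ is nondecreasing in $S$. At fixed $r$, this amount rises with $S$, peaks at $S+K_r=K$, and then falls to zero. Gu et al. (2025) observed such a rise and collapse in their subsampling experiments.

## 5 Which Activations Allocate Capacity Optimally

Let $\sigma$ be admissible and positive on $(0,\infty)$. After rescaling its argument, assume $\sigma(1)=1$. We train with $\phi(m)=\sigma(m)+2\epsilon m$ on the web data of Section 4 alone.

**Theorem 5.1 (Dichotomy).**

1. Suppose $\sigma(m)\le m^2$ on $[0,1]$. For every $\delta>0$ and every sufficiently small $\epsilon>0$, both conclusions of Theorem 3.3 hold for some constant $s_0$.
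2. Otherwise there is $c>0$ such that, for every $\epsilon\in(0,c)$ and every fixed $H$, both algorithms have $\mathcal L(W(s))\ge F(K)+c$ for most $s\le H$.

The first case includes $m_+^q$ for all $q\ge2$, continued along its tangent beyond $m=2$. The second includes the identity. In the second case, interference raises the loss on unlearned facts above that of random guessing before the memory is full.

## 6 Discussions and Future Directions

**A price for capacity.** With activation (1), an unlearned fact obeys $\dot b_i=(2Kp_i-\lambda)b_i+2\epsilon Kp_i$, by equation (7) below. The decay rate $\lambda$ is common to all facts and comes from the gradients on wrong answers. It plays the role of the Lagrange multiplier in (3). It would be interesting to measure such a rate in language models.

**Deeper networks.** Our budget is about $0.72$ bits per parameter, while Allen-Zhu and Li (2024) measure about $2$ in transformers. We do not know whether networks that also learn their key representations allocate their budget optimally.

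## References

- Z. Allen-Zhu and Y. Li (2024). Physics of language models: Part 3.3, knowledge capacity scaling laws. arXiv:2404.05405.
- L. Ambrosio, N. Gigli and G. Savaré (2005). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser.
- N. Barnfield, J. Kim, E. Nichani, J. D. Lee and Y. M. Lu (2026). Sharp capacity thresholds in linear associative memory. arXiv:2605.05189.
- H. Brézis (1973). *Opérateurs maximaux monotones*. North-Holland.
- V. Cabannes, E. Dohmatob and A. Bietti (2024). Scaling laws for associative memories. ICLR.
- V. Chernozhukov, D. Chetverikov and K. Kato (2017). Detailed proof of Nazarov's inequality. arXiv:1711.10696.
- R. Dai and S. Zheng (2026). Explaining data mixing scaling laws. arXiv:2606.08167.
- B. Derrida (1981). Random-energy model: An exactly solvable model of disordered systems. *Phys. Rev. B* 24.
- L. Devroye, L. Györfi and G. Lugosi (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.
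- E. G. Gilbert (1966). An iterative procedure for computing the minimum of a quadratic form on a convex set. *SIAM J. Control* 4.
- A. Giorlandino, S. Goldt and A. Maillard (2026). Factual recall in linear associative memories. arXiv:2605.10795.
- X. Gu, K. Lyu, J. Li and J. Zhang (2025). Data mixing can induce phase transitions in knowledge acquisition. NeurIPS; arXiv:2505.18091.
- J. Huang et al. (2026). Why larger models learn more. arXiv:2605.29548.
- J. Kim, E. Nichani, D. Wu, A. Bietti and J. D. Lee (2026). Sharp capacity scaling of spectral optimizers in learning associative memory. arXiv:2603.26554.
- D. Krotov and J. J. Hopfield (2016). Dense associative memory for pattern recognition. NeurIPS.
- M. Ledoux (2001). *The Concentration of Measure Phenomenon*. AMS.
- H. Lee, A. P. Iman and C. W. Ahn (2026). Above the critical load. arXiv:2612.00075.
- J. Li, X. Gu and J. Zhang (2026). Capacity-aware mixture law enables efficient LLM data optimization. arXiv:2603.08022.
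- C. Lucibello and M. Mézard (2024). Exponential capacity of dense associative memories. *Phys. Rev. Lett.* 132.
- E. Michaud, Z. Liu, U. Girit and M. Tegmark (2023). The quantization model of neural scaling. NeurIPS.
- E. Nichani, J. D. Lee and A. Bietti (2025). Understanding factual recall in transformers via associative memories. ICLR.
- A. Saxe, J. McClelland and S. Ganguli (2014). Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR.
- D. So et al. (2021). Primer: Searching for efficient transformers for language modeling. NeurIPS.
- K. C. Tsiolis, D. Wu, C. Thrampoulidis and M. A. Erdogdu (2026). SGD in multiclass logistic regression. arXiv:2609.07868.
- H. E. Warren (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. AMS* 133.

## A Limitations

The network has one trained layer and fixed random keys, and we prove nothing about transformers. We take $V\to\infty$ before $\epsilon\to0$, and our error bounds decay slowly in $V$.

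The training results need Assumption 2.1. They cover a power law over any fixed range of model sizes, but not an unshifted Zipf law with its few very frequent facts.

A "learned" fact is one whose loss is a small fraction of $\log V$. We do not prove that its answer is ranked first. Likewise, we show that the network matches the *losses* of the optimal learner. We do not bound the mutual information of its real-valued weights.

## B Related Works

**Capacity Allocation.** Michaud et al. (2023) postulate that skills are acquired in order of frequency. Gu et al. (2025) derive this order for an information-limited learner, and our benchmark and its thresholds are theirs. Huang et al. (2026) prove an allocation rule for linear regression through a bottleneck, where the optimum keeps the leading eigendirections. Our facts are stored in superposition, with many facts per neuron, under cross-entropy.

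**Capacity of Associative Memories.** Cabannes et al. (2024) study frequency-weighted outer-product memories. Nichani et al. (2025) obtain capacity linear in parameter count, up to logarithms. For a $d\times d$ linear memory with random output embeddings, Barnfield et al. (2026) prove the top-1 threshold $d^2=2n\log n$, which Giorlandino et al. (2026) also predicted. The constant $1/2$ appears in these works. Above that threshold, Lee et al. (2026) show that writing in the most frequent facts by hand maximizes accuracy. Theorem 3.1 is a counterpart of these converses for our architecture, covering partial knowledge and all monotone activations.

**Training Dynamics.** For linear memories, Kim et al. (2026) analyze one step of several optimizers, and multiple steps under a thresholded approximation, up to logarithmic factors. Tsiolis et al. (2026) study sequential learning in multiclass logistic regression on Gaussian mixtures. Both problems are convex.

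**Borrowed Ideas.** Formula (2) is a random energy model computation (Derrida, 1981), used for associative memories by Lucibello and Mézard (2024). Rectified powers appear in Krotov and Hopfield (2016), and squared ReLU in transformers in So et al. (2021). Sequential learning through exponential growth from a small seed goes back to Saxe et al. (2014). Our comparison of flows adapts the stability argument for semiconvex gradient flows (Ambrosio et al., 2005). Lemma C.4 is an approximate dual certificate; Barnfield et al. (2026) use a dual certificate for their converse. The greedy step in Lemma C.1 follows Gilbert (1966).

## C Proofs of Theoretical Results

Write $L=\log V$, $k=K/V=d/(2L)$ and $\nu_i=Kp_i$, so that $\sum_i\nu_i=K$. Matrix norms are Frobenius norms unless marked otherwise. We use Chernoff and Bernstein bounds, and concentration of Lipschitz functions on Gaussian space and on products of spheres (Ledoux, 2001). We also use four standard results.

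- **Chevet's inequality.** A standard Gaussian matrix $G$ with $d$ rows satisfies $\mathbb E\|GD\|_{\rm op}\le\sqrt d\,\|D\|_{\rm op}+\|D\|$ for fixed $D$.
- **Nazarov's inequality** (Chernozhukov et al., 2017). If $Y_1,\dots,Y_m$ are jointly Gaussian with mean zero and variance one, then for $t>0$,
$$\mathbb P(\forall j:Y_j\le a_j+t)-\mathbb P(\forall j:Y_j\le a_j)\le t\big(\sqrt{2\log m}+2\big).$$
- **Warren's bound** (Warren, 1968). Any $m\ge P$ polynomials of degree at most two in $P$ real variables take at most $(Cm/P)^P$ sign patterns.
- **The VC inequality** (Devroye et al., 1996, Theorem 12.5). Suppose a family of sets cuts any $m$ points in at most $\Pi$ ways. Then the empirical measure of $m$ independent samples is within $t$ of the true measure on all these sets, except with probability $8\Pi e^{-mt^2/32}$.

### C.1 Proof of the Capacity Bound

Put $g_i(W)=1-\log_V\operatorname{rank}_i(W)\in[0,1]$.

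**Lemma C.1.** Fix $B\ge1$ and $\kappa=1/J$ for an integer $J\ge5$. Consider $n_0=\lceil BK\rceil$ facts. With probability $1-e^{-\Omega(L^2)}$, every $W$ satisfies
$$\sum_{i\le n_0}g_i(W)\le K+7\kappa n_0.$$

**Intuitive Explanation.** A small random sample of rows has too few parameters to adapt to the data. To beat this sample on a key, a row needs a large score along one direction of its own. The squares of these scores sum to at most about $d$ per row.

*Proof.* Ranks do not change when keys are rescaled, so we take $x_i\sim\mathcal N(0,I_d)$. Call this measure $\mu$. With the stated probability, every answer has at most $2n_0/V=O(d/L)$ facts, and the matrix of their keys has squared operator norm at most $(1+o(1))d$. We work on this event and on the event of Step 4. Neither depends on $W$. Fix $W$, and let $u$ range over the *levels* $3\kappa,4\kappa,\dots,1-\kappa$.

*Step 1: sample the competitors.* For each level, draw a list $\mathcal R_u$ of $\lceil V^u\rceil$ independent uniform answers. Let
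$$\mathcal A_{c,u}=\{x:\langle w_c-w_{c'},x\rangle>0\text{ for all }c'\in\mathcal R_u\}.$$
If $g_i\ge u+\kappa$, then $\operatorname{rank}_i\le V^{1-u-\kappa}$. In that case $x_i\notin\mathcal A_{y_i,u}$ with probability at most $2V^{-\kappa}$ over the list.

A uniform answer is exchangeable with the members of the list, so $\mathbb E\sum_c\mu(\mathcal A_{c,u})\le V^{1-u}$. Call $c$ *ordinary* if $\mu(\mathcal A_{c,u})\le V^{-u+\kappa}$ at every level. The expected number of other answers is at most $JV^{1-\kappa}$.

We can therefore fix lists such that, for all but $o(n_0)$ facts, $y_i$ is ordinary and $x_i\in\mathcal A_{y_i,u}$ whenever $g_i\ge u+\kappa$. Let $\mathcal R$ be the union of the lists. It has $O(V^{1-\kappa})$ elements.

*Step 2: find one direction per row.* Fix $c$. Start with $\pi$ equal to the row indexed by $\mathcal R$ that is nearest to $w_c$, at distance $r_0$. Write $v=w_c-\pi$. If some $c'\in\mathcal R$ has
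$$\langle w_{c'}-\pi,v\rangle>L^{-2}\|w_{c'}-\pi\|\,\|v\|,$$
replace $\pi$ by the projection of $w_c$ onto the line through $\pi$ and $w_{c'}$. This multiplies $\|v\|^2$ by at most $1-L^{-4}$. Stop when no move is possible, or after $\lceil L^5\rceil$ moves. In the latter case, $\|v\|\le e^{-L/2}r_0$ and $\|w_{c'}-\pi\|\ge r_0/2$ for all $c'\in\mathcal R$.

We obtain $w_c=\pi_c+v_c$, where $\pi_c$ is a combination of $O(L^5)$ rows indexed by $\mathcal R$, and one of the following holds:

- (i) $\langle w_{c'}-\pi_c,v_c\rangle\le L^{-2}\|w_{c'}-\pi_c\|\,\|v_c\|$ for all $c'\in\mathcal R$;
- (ii) $\|v_c\|\le L^{-2}\|w_{c'}-\pi_c\|$ for all $c'\in\mathcal R$.

*Step 3: winning without that direction is unlikely.* Put $t_u=\sqrt{2(u-2\kappa)L}$ and
$$\mathcal B_{c,u}=\{x:\langle w_{c'}-\pi_c,x\rangle<t_u\|v_c\|\text{ for all }c'\in\mathcal R_u\}.$$
We claim that $\mu(\mathcal B_{c,u})=o(1)$, uniformly over ordinary $c$.

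If $v_c=0$, then $\mathcal B_{c,u}=\mathcal A_{c,u}$ and the claim holds. Otherwise let $\hat v_c=v_c/\|v_c\|$. Let $\mathcal B^-$ be the set of $x$ with $|\langle\hat v_c,x\rangle|<L^{1/4}$ and
$$\langle w_{c'}-\pi_c,x\rangle\le t_u\|v_c\|-L^{-1}\|w_{c'}-\pi_c\|\quad\text{for all }c'\in\mathcal R_u.$$
Nazarov's inequality, applied to the nonzero vectors $w_{c'}-\pi_c$, gives $\mu(\mathcal B_{c,u})\le\mu(\mathcal B^-)+o(1)$.

In case (ii), each $x\in\mathcal B^-$ has $\langle w_{c'}-\pi_c,x\rangle\le(t_u-L)\|v_c\|<\langle v_c,x\rangle$. Hence $\mathcal B^-\subseteq\mathcal A_{c,u}$.

In case (i), translate $x\in\mathcal B^-$ to $x'=x+(t_u+L^{1/4})\hat v_c$. Since $t_u+L^{1/4}\le L$,
$$\langle w_{c'}-\pi_c,x'\rangle\le t_u\|v_c\|<\langle v_c,x'\rangle,$$
so $x'\in\mathcal A_{c,u}$. The Gaussian density at $x'$ is at least $V^{-(u-2\kappa)-o(1)}$ times the density at $x$. Thus $\mu(\mathcal B^-)\le V^{-\kappa+o(1)}$, which proves the claim.

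*Step 4: uniform convergence.* For each level, the set
$$\{(x,c):c\text{ ordinary},\ x\in\mathcal B_{c,u}\}$$
has probability $o(1)$ under the law of one fact. It belongs to a fixed family with the following description. The discrete data are the lists, the supports of the combinations $\pi_c$, and the set of ordinary answers. There are $e^{O(VL^6)}$ choices of these. The real parameters are the rows indexed by $\mathcal R$, the coefficients of the $\pi_c$, and the numbers $\|v_c\|$. There are $O(dV^{1-\kappa}+VL^5)$ of these.

Membership of $n_0$ given points is decided by the signs of at most $n_0V$ quadratic polynomials in the real parameters. By Warren's bound and $d\ge L^8$,
$$\log\Pi=O(dV^{1-\kappa}L+VL^6)=o(K).$$
The VC inequality with $t=\kappa^2$ therefore holds with probability $1-e^{-\Omega(K)}$. Over all levels, at most $2\kappa n_0$ facts lie in these sets.

*Step 5: count.* Take a fact that was not discarded in Step 1 or Step 4 and has $g_i\ge4\kappa$. Let $c=y_i$, and let $u$ be the largest level with $u+\kappa\le g_i$. Then $x_i\in\mathcal A_{c,u}\setminus\mathcal B_{c,u}$. This forces $v_c\ne0$ and $\langle\hat v_c,x_i\rangle>t_u$, so
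$$\langle\hat v_c,x_i\rangle^2\ge2L(g_i-4\kappa).$$
For each answer, the left sides sum to at most $(1+o(1))d$. Adding back the discarded facts gives $\sum_i g_i\le(1+o(1))K+6\kappa n_0+o(n_0)$. ∎

*Proof of Theorem 3.1.* Monotonicity of $\phi$ gives $q_W(y_i\mid x_i)\le1/\operatorname{rank}_i$, which is the first inequality.

For the second, fix $\delta\in(0,1)$. Sort the facts by decreasing frequency and cut them into blocks of size $n_0=\lceil K/\delta\rceil$. Pad the last block with new facts of frequency zero. By Lemma C.1 with small $\kappa$ and a union bound, w.h.p. every block satisfies $\sum g_i\le(1+\delta)K\le2\delta n_0$ for every $W$.

Each later block contributes to $\sum_i p_ig_i$ at most $2\delta$ times the total frequency of the preceding block. On the first block, $g_i/(1+\delta)$ is feasible in (3). Hence
$$\sum_i p_ig_i\le(1+\delta)(1-F(K))+2\delta,$$
and so $\sum_i p_i(1-g_i)\ge F(K)-3\delta$. ∎

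### C.2 Proof of the Reduced Flow Theorem

In this subsection, $C$ may depend on $\phi$, $A$ and $H$. By the subdifferential rule for maxima, for almost every $s$,
$$\dot b_i=\omega_i\phi'(b_i)-\lambda b_i. \tag{7}$$
Here $\omega_i\in[0,\nu_i]$ equals $\nu_i$ if $\phi(b_i)<\Psi(\rho)$, and equals $0$ if $\phi(b_i)>\Psi(\rho)$. The rate $\lambda$ is a convex combination of two numbers of the form
$$\lambda_z=\frac{\Omega}{K}\cdot\frac{z\,\phi'(\rho z)}{\rho},\qquad\Omega=\sum_i\omega_i\le K,$$
where $z$ is a maximizer in (2). We read $z/\rho$ as $0$ when $\rho=0$.

Comparing a maximizer with $z=0$ gives $z^2\le\phi(\rho z)\le\rho z\phi'(\rho)$. Thus $z\le\rho\phi'(\rho)$ and $0\le\lambda\le\phi'(\rho)^2$. From (7) we get $b_i\ge0$ and $\dot b_i\le C\nu_i(1+b_i)$. Since $\nu_i\le A$, on $[0,H]$ we have
$$0\le b_i\le C\nu_i,\qquad|\dot b_i|\le C\nu_i,\qquad\rho\le C,\qquad z\le C\rho. \tag{8}$$

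For $v\in\mathbb R^n$, let $U(v)$ be the matrix with rows $\sum_{i:y_i=c}v_ix_i$. We abbreviate $U=U(b(s))$, with rows $u_c$. We will show that $W(s)$ stays close to $U$. Write
$$m_i(W)=\langle w_{y_i},x_i\rangle,\qquad\psi_i(W)=\log_V\sum_{c\ne y_i}V^{\phi(\langle w_c,x_i\rangle)}.$$
Since $\ell_i=\log_V(1+V^{\psi_i-\phi(m_i)})$,
$$(\psi_i-\phi(m_i))_+\le\ell_i\le(\psi_i-\phi(m_i))_++1/L. \tag{9}$$

**Lemma C.2.** There is an event $\mathcal G$ of probability $1-o(1)$ on which:

- (a) $\sum_{i:y_i=c}\nu_i\le2k$ for all $c$;
- (b) $\sum_i\nu_im_i(Z)^2\le C\|Z\|^2$ for all $Z$, and $\|U(v)\|^2\le C\sum_i v_i^2/\nu_i$ for all $v$;
- (c) $\sup_{s\le H}\max_c\big|\|u_c\|/\sqrt k-\rho\big|\le\zeta$, for a deterministic $\zeta=o(1)$.

*Proof.* Part (a) is Bernstein's inequality.

For (b), write $x_i=G_i/\|G_i\|$ with $G_i$ standard Gaussian. W.h.p. all $\|G_i\|^2\ge d/2$. By (a), Chevet's inequality and concentration, for every $c$ the matrix with columns $\sqrt{\nu_i}x_i$, $y_i=c$, has operator norm at most $C$. This gives both statements, row by row.

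For (c), fix $s$ and $c$. The sum $B_c^2=\sum_{i:y_i=c}b_i^2$ has mean $\rho^2k$ and bounded terms. It is within $k^{2/3}$ of its mean except with probability $2e^{-k^{1/3}/C}$. Given the answers, $\|u_c\|$ is a $B_c$-Lipschitz function of the keys with second moment $B_c^2$. When $B_c^2\le Ck$, it is within $L$ of $B_c$ except with probability $e^{-L^2}$. Take a union bound over $c$ and over $\lceil L\rceil$ equally spaced times. Between these times, use $\|\dot u_c\|\le C\sqrt k$, which follows from (a), the row form of (b), and (8). ∎

Now fix $s$. Let $\hat u_c=u_c/\|u_c\|$, taking an independent uniform direction if $u_c=0$. Since $b$ is deterministic, given the answers the $\hat u_c$ are independent and uniform. Moreover, $\hat u_c$ is independent of the keys whose answer is not $c$.

For $c\ne y_i$, put $\gamma_{ic}=\sqrt k\langle\hat u_c,x_i\rangle$. The standard estimates for spherical caps give
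$$\mathbb P(\gamma_{ic}\ge z)\le V^{-z^2}\ \ (z\ge0),\qquad\mathbb P(\gamma_{ic}\ge z)\ge V^{-z^2-o(1)}\ \ (0\le z\le1). \tag{10}$$
The lower bound follows by writing $x_i=G_i/\|G_i\|$. The correct scores satisfy
$$\mathbb E\,(m_i(U)-b_i)^2=\sum_{j\ne i}\frac{b_j^2}{Vd}\le\frac CL. \tag{11}$$

**Lemma C.3.** Uniformly in $s\le H$, we have $\mathbb E\big[\mathbf 1_{\mathcal G}(\mathcal L(U)-\mathcal E(b))_+\big]=o(1)$.

*Proof.* Put $\rho'=\rho+\zeta$ and $\bar\gamma=\min(\gamma_+,1)$. By (2) and the Lipschitz bound on $\phi'$,
$$\phi(\rho'\gamma_+)\le\Psi(\rho')-1+\bar\gamma^2+C(\gamma_+^2-1)_+.$$
On $\mathcal G$, the wrong scores are at most $\rho'(\gamma_{ic})_+$. Hence
$$\psi_i(U)\le\Psi(\rho')+\log_V\Big(\frac1{V-1}\sum_{c\ne y_i}V^{\bar\gamma_{ic}^2}\Big)+C\max_{c\ne y_i}\big((\gamma_{ic})_+^2-1\big)_+.$$
The last two terms are nonnegative. By (10), $\mathbb EV^{\bar\gamma_{ic}^2}\le1+L$, and the maximum has expectation at most $1/L$. Jensen's inequality now gives $\mathbb E[\mathbf 1_{\mathcal G}(\psi_i(U)-\Psi(\rho))_+]=o(1)$.

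Convexity gives $\phi(m_i(U))\ge\phi(b_i)-C|m_i(U)-b_i|$. The lemma follows from (9) and (11). ∎

**Lemma C.4.** Fix $s\le H$, any deterministic weights $0\le\omega_i\le\nu_i$ with sum $\Omega$, and a maximizer $z$ in (2). Put $v_i=\omega_i\phi'(b_i)-\lambda_zb_i$. W.h.p., every $W=U+\Delta$ satisfies
$$\sum_i\omega_i\ell_i(W)\ \ge\ \sum_i\omega_i\big(\Psi(\rho)-\phi(b_i)\big)-\langle U(v),\Delta\rangle-C\|\Delta\|^2-o(K).$$
The error term and the failure probability are uniform in $s$, $\omega$ and $z$.

**Intuitive Explanation.** For each key, we keep only the wrong answers that dominate the softmax at $U$. The keys on which row $c$ is such a competitor average to a multiple of $u_c$. Suppressing wrong answers therefore acts like weight decay.

*Proof.* Fix a small $\kappa>0$ and put $z'=\min(z,1-\kappa)$. Define
$$I_{ic}=\mathbf 1\{c\ne y_i,\ \gamma_{ic}\ge z'\},\qquad P=\mathbb P(\gamma_{ic}\ge z'),\qquad M=(V-1)P,\qquad R_i=\frac1M\sum_cI_{ic}.$$
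By (10), $M\ge V^{1-z'^2-o(1)}\ge V^\kappa$. Each $MR_i$ is binomial with mean $M$, so w.h.p. $|R_i-1|\le V^{-\kappa/3}$ for all $i$. By (9),
$$(1+V^{-\kappa/3})\sum_i\omega_i\ell_i(W)\ge\sum_i\omega_iR_i\psi_i(W)-\sum_i\omega_iR_i\phi(m_i(W)). \tag{12}$$

*Wrong answers.* Keep only the terms with $I_{ic}=1$ in $\psi_i$. Apply Jensen's inequality, and bound $\phi$ below by its tangent at $\rho z'$. This gives
$$\psi_i(W)\ge\log_V(MR_i)+\phi(\rho z')+\phi'(\rho z')\Big(\frac1{MR_i}\sum_cI_{ic}\langle w_c,x_i\rangle-\rho z'\Big).$$
Let $Q$ have rows $Q_c=M^{-1}\sum_i\omega_iI_{ic}x_i$. Summing over $i$,
$$\sum_i\omega_iR_i\psi_i(W)\ge\Omega\big(1-z'^2+\phi(\rho z')\big)+\phi'(\rho z')\big(\langle Q,W\rangle-\Omega\rho z'\big)-o(K). \tag{13}$$

Condition on $\hat u_c$ and on answers satisfying Lemma C.2(a). The summands of $Q_c$ are then independent. By (10), $\mathbb E[\gamma_{ic}\mid\gamma_{ic}\ge z']=z'+o(1)$. By rotational symmetry about $\hat u_c$, the conditional mean of $Q_c$ is
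$$\frac{\sum_{i:y_i\ne c}\omega_i}{V-1}\cdot\frac{z'+o(1)}{\sqrt k}\,\hat u_c=\Big(\frac{\Omega z'}K+o(1)\Big)\sqrt k\,\hat u_c.$$
Its total variance is at most $PM^{-2}\sum_i\omega_i^2\le AK/((V-1)M)=o(k)$.

Let $\hat U$ have rows $\sqrt k\,\hat u_c$, so that $\|\hat U\|^2=K$. By Markov's inequality, w.h.p. $\|Q-(\Omega z'/K)\hat U\|=o(\sqrt K)$. Lemma C.2(c) gives $\|U-\rho\hat U\|=o(\sqrt K)$, and (8) gives $z'\le C\rho$. Therefore
$$\langle Q,U\rangle=\Omega\rho z'+o(K),\qquad\Big\|Q-\frac{\Omega z'}{K\rho}U\Big\|=o(\sqrt K).$$
Substitute these into (13). If $z'\ne z$, then $\rho\ge1/C$, and replacing $z'$ by $z$ costs at most $C\kappa(K+\|\Delta\|^2)$. We obtain
$$\sum_i\omega_iR_i\psi_i(W)\ge\Omega\Psi(\rho)+\lambda_z\langle U,\Delta\rangle-C\|\Delta\|^2-(C\kappa+o(1))K.$$

*Correct answers.* We have $\phi(m)\le\phi(b_i)+\phi'(b_i)(m-b_i)+C(m-b_i)^2$, and
$$m_i(W)-b_i=m_i(\Delta)+(m_i(U)-b_i).$$
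By (11), w.h.p. $\sum_i\nu_i(m_i(U)-b_i)^2=o(K)$. Lemma C.2(b) and Cauchy–Schwarz then give
$$\sum_i\omega_iR_i\phi(m_i(W))\le\sum_i\omega_i\phi(b_i)+\sum_i\omega_i\phi'(b_i)m_i(\Delta)+C\|\Delta\|^2+o(K).$$

Insert both bounds into (12). The terms linear in $\Delta$ add up to $-\langle U(v),\Delta\rangle$. The resulting lower bound is $O(K+\|\Delta\|^2)$ in absolute value, so the factor $1+V^{-\kappa/3}$ can be absorbed into the errors. Finally, let $\kappa\to0$ sufficiently slowly. ∎

*Proof of Theorem 3.2.* Write $\Delta=W-U$ and $D=\|\Delta\|^2/K$. On $\mathcal G$, both $\|U\|$ and $\|\dot U\|$ are at most $C\sqrt K$. With $C_1\ge1$ the constant of Lemma C.4, define
$$\xi(s)=\sup_W\Big(\mathcal E(b)-\frac{\langle\dot U,\Delta\rangle}K-C_1D-\mathcal L(W)\Big)_++\big(\mathcal L(U)-\mathcal E(b)\big)_+.$$

Apply Lemma C.4 with the weights in (7), and take the convex combination over the two maximizers that produces $\lambda$. Then $v=\dot b$ and $\sum_i\omega_i(\Psi(\rho)-\phi(b_i))=K\mathcal E(b)$. Also $K\mathcal L\ge\sum_i\omega_i\ell_i$. So the first term of $\xi(s)$ is $o(1)$ w.h.p., uniformly over almost every $s$. On $\mathcal G$ it is at most $C$, because $\mathcal L\ge0$. Together with Lemma C.3, this gives $\mathbb E[\mathbf 1_{\mathcal G}\int_0^H\xi]=o(1)$. From now on, fix data in $\mathcal G$ with $\int_0^H\xi=o(1)$.

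By the definition of $\xi$,
$$\Gamma(s,W):=\mathcal L(W)-\mathcal E(b)+\frac{\langle\dot U,\Delta\rangle}K+C_1D+\xi(s)\ \ge\ 0.$$
The loss is the convex function $\sum_i p_i\log_V\sum_cV^{\phi(\langle w_c,x_i\rangle)}$ minus $\sum_i p_i\phi(m_i(W))$. Lemma C.2(b) therefore implies
$$\langle\nabla\mathcal L(W),\Delta\rangle\ge\mathcal L(W)-\mathcal L(U)-CD.$$
Since $\mathcal L(U)\le\mathcal E(b)+\xi$, every $W$ satisfies
$$\frac1K\big\langle K\nabla\mathcal L(W)+\dot U,\ \Delta\big\rangle\ \ge\ \Gamma-CD-2\xi. \tag{14}$$

*Gradient flow.* Inequality (14) says $\dot D\le-2\Gamma+CD+4\xi$, and $D(0)=0$. Grönwall's inequality gives $\sup_{s\le H}D+\int_0^H\Gamma=o(1)$.

*SGD.* Admissibility implies $\phi'(m)^2\le C(1+\phi(m)_+)$. Also $\max_c\phi(\langle w_c,x_i\rangle)\le\ell_i+\phi(m_i)$. Hence $\|\nabla\ell_i\|^2\le C(1+\ell_i+m_i^2)$. By Lemma C.2(b),
$$\sum_i p_i\|\nabla\ell_i(W)\|^2\le C\big(1+\mathcal L(W)+\|W\|^2/K\big)\le C(1+\Gamma+D). \tag{15}$$
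Let $s_t=\eta t/K$, $\Delta_t=W_t-U(b(s_t))$ and $D_t=\|\Delta_t\|^2/K$. Then
$$\Delta_{t+1}=\Delta_t-\int_{s_t}^{s_{t+1}}\big(K\nabla\ell_{I_t}(W_t)+\dot U\big)\,ds.$$
Expand the square and average over $I_t$. In the cross term, replace $\Delta_t$ by $W_t-U(b(s))$, which differs from it by at most $C\eta/\sqrt K$. This replacement and the quadratic term together cost at most $C\eta^2(1+\sum_i p_i\|\nabla\ell_i(W_t)\|^2)$. By (14) and (15),
$$\mathbb E[D_{t+1}\mid W_t]\le D_t+\int_{s_t}^{s_{t+1}}\big(-(2-C\eta)\Gamma(s,W_t)+CD_t+4\xi+C\eta\big)\,ds.$$
We run the argument with horizon $H+1$ to cover the last step. Since $\eta\to0$, the discrete Grönwall inequality gives $\sup_{s\le H}\mathbb ED+\mathbb E\int_0^H\Gamma=o(1)$.

*Conclusion.* For both algorithms, $|\mathcal L(W)-\mathcal E(b)|\le\Gamma+C(\sqrt D+D)+\xi$. This proves the theorem for $\mathcal S=[n]$.

For general $\mathcal S$, apply Lemma C.4 with $\omega_i=\nu_i\mathbf 1\{i\in\mathcal S,\ e_i>0\}$. Here $|v_i|\le C\nu_i$, so $\|U(v)\|\le C\sqrt K$. Arguing as for $\xi$, we get for all $W$
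$$\sum_{i\in\mathcal S}p_i(\ell_i(W)-e_i)\ge-C(\sqrt D+D)-\xi_{\mathcal S}(s),$$
where $\xi_{\mathcal S}\ge0$ and $\int_0^H\xi_{\mathcal S}\to0$ in probability. The same holds for the complement of $\mathcal S$. Along training, both sums thus have negative parts tending to zero in $L^1[0,H]$, and their total tends to zero in $L^1[0,H]$. Hence each sum does. ∎

### C.3 Proof of the Main Theorem

The reduced losses obey the knapsack constraint exactly. For nonzero $b\ge0$, put $h_i=b_i^2/\rho^2$. Taking $z=b_i/\rho$ in (2) when $b_i\le\rho$ gives
$$e_i(b)\ge(1-h_i)_+,\qquad\sum_i h_i=K. \tag{16}$$
At $b=0$, all $e_i$ equal $1$. So for any frequency vector, the weighted sum of the $e_i$ is at least the optimum (3) for that vector.

Now let $\phi(m)=\sigma(m)+2\epsilon m$, where $\sigma$ is as in Theorem 5.1(1). This includes $\sigma(m)=m_+^2$. Let $\beta$ solve $\beta'=\phi'(\beta)$ with $\beta(0)=0$, and freeze it when it reaches $1$. This happens at time $\tau=\int_0^1dm/\phi'(m)$. For the activation (1),
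$$\beta(u)=\min\{1,\epsilon(e^{2u}-1)\},\qquad\tau=\tfrac12\log(1+1/\epsilon).$$
Write $\beta_i(s)=\beta(\nu_is)$. Below, $o_\epsilon(1)$ tends to zero as $\epsilon\to0$, uniformly in $V$, $p$, $i$ and $s$.

**Lemma C.5.** Fix $\kappa\in(0,1/2)$. Let $s_*$ be the largest $s\le\tau/\kappa$ with $\sum_i\beta_i(s)^2\le(1-\kappa)K$, and put $f=\tau/(Ks_*)$. Under Assumption 2.1:

1. For $s\le s_*$, we have $e_i(b(s))=1-\sigma(\beta_i(s))+o_\epsilon(1)$.
2. For $s\ge s_*$, we have $\mathcal E(b(s))\le F(K)+6A\kappa+\chi+o_\epsilon(1)$. Here $\chi=0$ if $\sigma(m)=m_+^2$. In general, $\chi$ is the total frequency of the facts with $(1-\kappa)f\le p_i<f$.

**Intuitive Explanation.** Until the memory is nearly full, the facts grow independently. By the time they start to compete, the loss is already nearly optimal, and it cannot increase afterwards.

*Proof.* We first record three limits as $\epsilon\to0$. Since $\sigma'(0)=0$ and $\sigma'$ is Lipschitz, $\tau\to\infty$. Since $\sigma'>0$ on $(0,1]$, dominated convergence gives $\epsilon\tau\to0$. Finally, the time $\beta$ needs to go from any fixed positive value to $1$ stays bounded, so $\beta((1-\kappa)\tau)\to0$.

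*Part 1.* Suppose $\rho^2\le1-\kappa/2$ and $\epsilon<\kappa/4$. A maximizer in (2) satisfies
$$z^2\le\phi(\rho z)\le\rho^2z^2+2\epsilon\rho z,$$
so $z\le4\epsilon\rho/\kappa<1$. If $z>0$, it is an interior maximizer and $\rho\phi'(\rho z)=2z$. It follows that
$$1\le\Psi(\rho)\le1+8\epsilon^2/\kappa<\phi(1),\qquad\lambda\le32\epsilon^2/\kappa^2. \tag{17}$$
By (7), we then have $\dot b_i\le\nu_i\phi'(b_i)$, and $\dot b_i\le0$ wherever $b_i\ge1$. So $b_i\le\beta_i$ for as long as $\rho^2\le1-\kappa/2$. For $s\le s_*$, this gives the stronger bound $\rho^2\le1-\kappa$. By continuity, (17) and $b_i\le\beta_i$ hold on all of $[0,s_*]$.

For the lower bound, suppose $b_i\le1-\epsilon$. Then $\phi(b_i)<1$, so $\omega_i=\nu_i$. Since $\phi'\ge2\epsilon$,
$$\dot b_i\ge(\nu_i-\epsilon')\phi'(b_i),\qquad\epsilon'=16\epsilon/\kappa^2.$$
Hence $b_i(s)\ge\min\{1-\epsilon,\ \beta((\nu_i-\epsilon')_+s)\}$. The function $\beta$ is $\phi'(1)$-Lipschitz, and $\epsilon's\le16\epsilon\tau/\kappa^3\to0$. So $b_i=\beta_i+o_\epsilon(1)$, and Part 1 follows from (17).

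*Part 2.* Since $\mathcal E$ is nonincreasing, it suffices to consider $s=s_*$. At that time, $\beta_i=1$ exactly when $p_i\ge f$. Let $\mathcal I=\{i:p_i\ge(1-\kappa)f\}$. The function $\beta^2$ is convex on $[0,\tau]$ and vanishes at zero, so for small $\epsilon$,
$$\sum_{i\notin\mathcal I}\beta_i^2\le\beta((1-\kappa)\tau)^2\sum_i\frac{\nu_is_*}{(1-\kappa)\tau}\le\kappa K.$$
Every $g_i\in[0,1]$ satisfies $\min(p_i,f)\le p_i(1-g_i)+fg_i$. Thus $\sum_i\min(p_i,f)\le F(K)+fK$, and
$$\sum_i p_i(1-\beta_i^2)=\sum_i\min(p_i,f)(1-\beta_i^2)\le F(K)+fK-(1-\kappa)f\sum_{i\in\mathcal I}\beta_i^2.$$

If $s_*=\tau/\kappa$, then $fK=\kappa$. Otherwise $\sum_{i\in\mathcal I}\beta_i^2\ge(1-2\kappa)K$, and the right side is at most $F(K)+3\kappa fK$. In that case $\mathcal I$ is nonempty, so $fK\le2A$. In both cases,
$$\sum_i p_i(1-\beta_i^2)\le F(K)+6A\kappa.$$
By Part 1, it remains to bound $\sum_i p_i(\beta_i^2-\sigma(\beta_i))$. This sum vanishes for the squared ReLU. In general, facts with $p_i\ge f$ contribute zero, facts outside $\mathcal I$ contribute $o_\epsilon(1)$, and the rest contribute at most $\chi$. ∎

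*Proof of Theorem 3.3.* The lower bound is Theorem 3.1. For the upper bound, take $\kappa=\delta/(8A)$, so that $s_0=1+\tau/\kappa$. For small $\epsilon$, Lemma C.5 gives $\mathcal E(b(s))\le F(K)+7\delta/8$ for all $s\ge s_0-1$. Theorem 3.2 gives the claim for SGD.

Along gradient flow, the loss is nonincreasing. So w.h.p., for all $s\ge s_0$,
$$\mathcal L(W(s))\le\int_{s_0-1}^{s_0}\mathcal L(W(s'))\,ds'\le F(K)+7\delta/8+o(1).\qquad∎$$

### C.4 Proof for the Data Mixing Case

*Proof of Theorem 4.1.* For a mixing ratio $r'\in(0,1)$ and $0\le\theta\le\min(1,K/S)$, put
$$J_{r'}(\theta)=r'(1-\theta)+(1-r')\Big(1+\frac{K-\theta S}{K_0}\Big)^{-\alpha},\qquad\bar F(r')=\min_\theta J_{r'}(\theta).$$
The optimum (3) at ratio $r'$ is $\bar F(r')+o(1)$. The function $J_r$ is strictly convex, and differentiation shows that its minimizer is $\theta^*$ from (5). Because the minimizer is unique, $\bar F$ is differentiable at $r$. Its tangent line is $r'\mapsto J_{r'}(\theta^*)$, which takes the value $1-\theta^*$ at $r'=1$.

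*A nearly optimal total loss determines the loss on each domain.* Suppose an affine function $\Lambda(r')=r'l_1+(1-r')l_2$ satisfies
$$\Lambda(r)\le\bar F(r)+\delta',\qquad\Lambda(r')\ge\bar F(r')-\delta'\quad\text{for }r'\in\{r-t,\ r,\ r+t\}. \tag{18}$$
The difference between $\Lambda$ and the tangent line is at most $\delta'$ in absolute value at $r$, and at least $-\delta'-o(t)$ at $r\pm t$. Its slope is therefore at most $(2\delta'+o(t))/t$ in absolute value. Choose $t$ small and then $\delta'$ small. With these choices, (18) implies
$$|l_1-(1-\theta^*)|\le\delta/8.$$

*Part 2.* Let $l_1,l_2$ be the average losses of $W(s)$ on the two domains. Apply Theorem 3.1 at the three ratios, and Theorem 3.3 with tolerance $\delta'/2$. Then w.h.p. (18) holds for all $s\ge s_0$, which gives the loss bound. The same two theorems give (18) for the domain averages of $\log_V\operatorname{rank}_i$. These quantities lie in $[0,1]$ and vanish at rank one, which gives the second claim.

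*Part 1.* Apply Lemma C.5 with $\kappa=\delta'/(8A)$ and small $\epsilon$. Let $\mathcal E_1(s)$ be the average of $e_i(b(s))$ over the knowledge dataset, and put $\nu=Kr/S$.

For $s\ge s_*$, Lemma C.5(2) and (16) give (18) for the reduced losses. So $|\mathcal E_1(s)-(1-\theta^*)|\le\delta/8$. For $s\le s_*$, Lemma C.5(1) gives $|\mathcal E_1(s)-(1-\beta(\nu s)^2)|\le\delta/8$.

Both bounds hold at $s_*$, so $|\beta(\nu s_*)^2-\theta^*|\le\delta/4$. Since $\beta$ is nondecreasing,
$$\big|\mathcal E_1(s)-\big(1-\min\{\theta^*,\beta(\nu s)^2\}\big)\big|\le\delta/2\qquad\text{for all }s\ge0.$$
Theorem 3.2, with $\mathcal S$ the knowledge dataset, now gives (6). ∎

### C.5 Proof of the Dichotomy

*Proof of Theorem 5.1.* For the web distribution, every band $(1-\kappa)f\le p_i<f$ has total frequency at most
$$1-(1-\kappa)^{\alpha/(1+\alpha)}+o(1)\le\kappa+o(1).$$
So $\chi\le\kappa+o(1)$ in Lemma C.5. Part 1 follows as in the proof of Theorem 3.3, with a smaller $\kappa$.

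For Part 2, suppose $\sigma(m_0)>m_0^2$ for some $m_0\in(0,1)$. By Theorem 3.2, it suffices to find $c>0$ such that $\mathcal E(b)\ge F(K)+2c$ for all $b\ge0$, all $\epsilon<c$ and all large $V$. If no such $c$ exists, there is a sequence with $V\to\infty$, $\epsilon\to0$ and $\mathcal E(b)-F(K)\to0$. Eventually $b\ne0$, because $F(K)$ is bounded away from $1$.

Put $f=p_{\lceil K\rceil}$, so that $F(K)=\sum_i\min(p_i,f)-fK$. With $h_i$ as in (16),
$$\mathcal E(b)-F(K)=\sum_i p_i\big[e_i-(1-h_i)_+\big]+\sum_i\big[p_i(1-h_i)_++fh_i-\min(p_i,f)\big].$$
Every bracket is nonnegative.

For $i\le K/2$, the numbers $f$ and $p_i-f$ are both at least a constant times $1/K$. The second bracket is then at least a constant times $|h_i-1|/K$. For $2K\le j\le3K$, the numbers $p_j$ and $f-p_j$ are both at least a constant times $1/K$. The second bracket is then at least a constant times $h_j/K$. By averaging over these two ranges, we can choose facts $i$ and $j$ along the sequence with
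$$h_i\to1,\quad e_i\to0,\qquad h_j\to0,\quad e_j\to1.$$

Convexity gives $\phi(b_j)\le\sqrt{h_j}\,\phi(\rho)\le\sqrt{h_j}\,\Psi(\rho)$. Thus $e_j\ge(1-\sqrt{h_j})\Psi(\rho)$. Since $\Psi\ge1$, this forces $\Psi(\rho)\to1$.

Next, $\phi(\rho\sqrt{h_i})\ge\Psi(\rho)-e_i\to1$. Since $\sigma(m)\le m$ on $[0,1]$, we get $\liminf\rho\ge1$. Taking $z=m_0$ in (2) now gives
$$\liminf\Psi(\rho)\ge1-m_0^2+\sigma(m_0)>1,$$
a contradiction. ∎
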